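# Support Recovery in Distributed Multitask Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Kolar and Srebro showed that a support shared by several regression tasks can be found in one round of communication, by thresholding debiased lasso estimates. We give a short proof of their theorem, with its stated penalty, threshold and probability. The proof needs no restricted eigenvalue theorem and no lasso oracle inequality. Apart from textbook facts on Gaussian variables and convexity, it uses only the scalar Bernstein inequality.

## 1 Introduction

When $m$ regression tasks depend on the same few variables, a variable that is too weak to detect in any one task may be detectable from all of them together. The DSML procedure of Wang, Kolar and Srebro [2015], henceforth WKS, achieves this when each task is stored on its own machine and sends a single vector. Their main theorem gives a signal strength above which DSML selects exactly the right variables.

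Most of the difficulty lies in bounding the $\ell_1$ error of each local lasso under a correlated subgaussian design. WKS obtain this bound by citing two substantial theorems. We prove it directly. The optimality condition of the lasso bounds the error by one seminorm. A union bound controls that seminorm on a finite set of integer vectors, and Jensen's inequality carries the control over to the error vector. Expanding a square then gives the result. Table 1 compares the ingredients.

| Step | WKS | With later tools | This paper |
|---|---|---|---|
| Design | Rudelson–Zhou restricted eigenvalue theorem | Uniform bound on sparse subspaces, then a transfer principle | Union bound on a finite set |
| Lasso error | Bickel–Ritov–Tsybakov cone argument | Cone argument; Gaussian concentration for small penalties | Jensen's inequality, then expanding a square |
| Debiasing matrix | Javanmard–Montanari coherence theorem | Bernstein's inequality | The Bernstein bound already used for the design |
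| Combining tasks | Weighted $\chi^2$ inequality | $\chi^2$ tail bound | Markov's inequality |

*Table 1: Ingredients of the support recovery proof. Appendix A carries out every step in the last column.*

## 2 Lasso Analysis under Random Design

The debiased lasso is due to Zhang and Zhang [2014], van de Geer et al. [2014] and Javanmard and Montanari [2014]. Its error is a Gaussian term plus a remainder controlled by the $\ell_1$ error of the lasso. We keep this decomposition. We also keep Javanmard and Montanari's use of the inverse covariance as a feasible point, and the row-wise thresholding argument of WKS.

The usual $\ell_1$ bound has two stages. One shows that the error lies in a cone [Bickel et al., 2009], and then that the sample covariance is bounded below on the whole cone. Both WKS and Lee et al. [2015] take the second stage from Rudelson and Zhou [2013], who reduce it to near-isometry on sparse subspaces.

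Oliveira [2016] replaces that reduction by a short transfer principle, and treats the subspaces by a PAC-Bayesian argument. Recent work on debiasing continues to use this route [Voltarelli and Oliveira, 2026]. Empirical process methods are an alternative [van de Geer and Muro, 2014; Lecué and Mendelson, 2017]. Bellec et al. [2018] use Gaussian concentration to obtain high confidence without increasing the penalty. We know of no separate published proof of the WKS theorem, so the "later tools" column of Table 1 describes one that could be assembled from these results.

Our sampling step is Maurey's empirical method [Pisier, 1981], which also underlies the arguments of Rudelson and Zhou and of Oliveira. Barron et al. [2008] used sampling onto a lattice to analyze $\ell_1$ penalties. The closest precedents are Oliveira's transfer principle and Bellec [2017], who bounds localized Gaussian widths by Jensen's inequality and a maximum over Maurey's finite set.

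Our contribution is to apply the sampling once, to a seminorm containing both the noise and the error on the support. The design then has to be controlled in only finitely many directions, and both stages of the usual argument disappear.

## 3 Preliminaries

Machine $t\in[m]$ observes
$$y_t=X_t\beta_t^*+\epsilon_t,\qquad X_t\in\mathbb R^{n\times p},\qquad \epsilon_t\sim N(0,\sigma^2I_n),$$
where $p\ge2$ and $\sigma>0$. The noise vectors are independent of one another and of the designs. The vectors $\beta_t^*$ have a common support $S$ of size $s\ge1$.

The rows of $X_t$ are independent and centered, with invertible covariance $\Sigma_t$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest eigenvalues among all the $\Sigma_t$, and put
$$\hat\Sigma_t=\frac{X_t^TX_t}{n},\qquad K=\max_{t,j}(\Sigma_t^{-1})_{jj},\qquad d=\max_{t,j}(\Sigma_t)_{jj}.$$
We write $B_j=(\beta^*_{1j},\dots,\beta^*_{mj})$ for the coefficients of variable $j$ across tasks.

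## 4 Methodology

We analyze DSML without modification.

**Workers.** Machine $t$ computes any lasso solution
$$\hat\beta_t\in\arg\min_\beta\ \frac1n\|y_t-X_t\beta\|_2^2+\lambda_t\|\beta\|_1. \tag{1}$$
From $X_t$ alone it computes a matrix $M_t$ with rows
$$\hat m_{tj}\in\arg\min_w\big\{w^T\hat\Sigma_tw:\ \|\hat\Sigma_tw-e_j\|_\infty\le\mu\big\}. \tag{2}$$
It then transmits $\hat\beta_t^u=\hat\beta_t+n^{-1}M_tX_t^T(y_t-X_t\hat\beta_t)$.

**Master.** With $\hat B_j=(\hat\beta^u_{1j},\dots,\hat\beta^u_{mj})$, the master returns
$$\hat S(\Lambda)=\{j:\|\hat B_j\|_2>\Lambda\}.$$

The final estimate $\tilde\beta_t$ agrees with $\hat\beta^u_t$ on $\hat S(\Lambda)$ and vanishes elsewhere. We write $\tilde B_j=(\tilde\beta_{1j},\dots,\tilde\beta_{mj})$.

## 5 Theoretical Analysis

Some hypotheses of the WKS theorem appear only in its appendix or in the results cited there. We list them first, and compare them with the source after the theorem. Set
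$$k=\Big\lceil\frac{90\,ds}{\lambda_{\min}}\Big\rceil,\qquad N=\binom{2p+k-1}{k}.$$

- **(A1) Subgaussian rows.** Each row $x$ of $X_t$ satisfies $\|\Sigma_t^{-1/2}x\|_{\psi_2}\le\sigma_X$. That is, $(\mathbb E|x^Tu|^q)^{1/q}\le\sigma_X\sqrt q\,(u^T\Sigma_tu)^{1/2}$ for all $u$ and all $q\ge1$.
- **(A2) Normalization.** $d\le1$.
- **(A3) Sample size.** $n\ge5000\,\sigma_X^4\log N$.

Since $\log N\le k\log(e(2p+k)/k)$, condition (A3) asks for order $s\log(ep/s)$ samples when $\sigma_X$ and $d/\lambda_{\min}$ are bounded. Taking $q=2$ in (A1) shows that $\sigma_X^2\ge1/2$.

**Theorem 1.** *Assume (A1)–(A3). Let $\lambda_t=4\sigma\sqrt{(\log p)/n}$ and $\mu\ge5e\,\sigma_X^2\sqrt{dK(\log p)/n}$. With probability at least $1-mp^{-1}$, all the programs (2) are feasible and*
$$\max_{j\in[p]}\|\hat B_j-B_j\|_2<3\sigma\sqrt{\frac{K(m+\log p)}{n}}+\frac{80\,\mu\sigma s}{\lambda_{\min}}\sqrt{\frac{m\log p}{n}}. \tag{3}$$
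*In particular, take the value used in the proof of WKS,*
$$\mu=10e\,\sigma_X^4\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}\sqrt{\frac{\log p}{n}}, \tag{4}$$
*and any $C\ge1600e$, for example $C=4350$. If*
$$\min_{j\in S}\|B_j\|_2\ \ge\ 6K\sigma\sqrt{\frac{m+\log p}{n}}+\frac{C\sigma_X^4\lambda_{\max}^{1/2}\,\sigma s\sqrt m\,\log p}{\lambda_{\min}^{3/2}\,n}=:2\Lambda^*, \tag{5}$$
*then $\hat S(\Lambda^*)=S$ with probability at least $1-mp^{-1}$.*

The second assertion is Theorem 1 of WKS, who state $C<5000$ and use $C=1820e$. The proof is in Appendix A. The three hypotheses correspond to theirs as follows.

*Subgaussian rows.* Condition (A1) is the hypothesis of the coherence lemma from which WKS obtain (4). Their main text uses the same symbol $\sigma_X$ for a bound on the unwhitened rows. We do not need that additional bound.

*Normalization.* WKS inherit a normalization from the results they cite. Javanmard and Montanari assume (A2), and Bickel et al. normalize the columns. Some such condition is necessary.

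To see this, take $m=1$ and rows $N(0,cI)$, fix $p$ and $j\notin S$, and let $n\to\infty$. Then $M_1\to c^{-1}I$ and the lasso error is $O_P(n^{-1/2})$. By (11) below, $\sqrt n\,\hat B_j$ converges in law to $N(0,\sigma^2/c)$. Meanwhile $\sqrt n\,\Lambda^*\to3\sigma\sqrt{1+\log p}/c$. For large $c$, variable $j$ is therefore selected with probability close to one.

*Sample size.* The restricted eigenvalue lemma of WKS assumes
$$p>s':=\Big(1+30000\frac{\lambda_{\max}}{\lambda_{\min}}\Big)s,\qquad n\ge4000\,\sigma_X\,s'\log\frac{60\sqrt2\,ep}{s'}.$$
The factor $\sigma_X$ should be $\sigma_X^4$, as in the theorem of Rudelson and Zhou that is being quoted. The first power cannot suffice in general. Multiply standard Gaussian rows by independent Bernoulli$(\rho)$ variables and by $\rho^{-1/2}$. Then $\sigma_X=O(\rho^{-1/2})$, and for $n=O(\rho^{-1/2})$ the whole design vanishes with probability tending to one as $\rho\to0$.

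For $p>s'$ we have $k\le s'/300$, and $y\log(3ep/y)$ increases on $(0,p]$. Hence
$$5000\log N\le\frac{5000\,s'}{300}\log\frac{900ep}{s'}\le25\,s'\log\frac{60\sqrt2\,ep}{s'}.$$
So the corrected condition implies (A3). When $\sigma_X\le5$, the condition as printed implies it too.

As in WKS, estimation and prediction bounds follow from support recovery.

**Corollary 2.** *Under the hypotheses of Theorem 1, including (4) and (5), run DSML with threshold $\Lambda^*$. With probability at least $1-mp^{-1}$,*
$$\sum_{j=1}^p\|\tilde B_j-B_j\|_2\le s\Lambda^*,\qquad \frac1m\sum_{t=1}^m(\tilde\beta_t-\beta_t^*)^T\Sigma_t(\tilde\beta_t-\beta_t^*)\le\frac{\lambda_{\max}\,s\,(\Lambda^*)^2}{m}.$$

## 6 Discussion

The direct argument also settles two factors of two in the original proof. First, the WKS appendix bounds the row errors by $2\Lambda^*$, whereas its thresholding step needs $\Lambda^*$. Inequality (3) supplies the smaller bound.

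Second, for the objective (1), the lasso theorem cited by WKS concerns twice the stated penalty. At the stated penalty, the usual cone event is $\|X_t^T\epsilon_t/n\|_\infty\le\sigma\sqrt{(\log p)/n}$, which typically fails for a large standard Gaussian design. Our proof does not use this event.

The subgaussian assumption enters only through the scalar estimate (8). It would be interesting to know whether an equally short argument covers standardized heavy-tailed designs.

## Appendix

## A Proof of Theorem 1

The two lemmas concern a single task, so we drop the index $t$. Write
$$r=\sigma\sqrt{\frac{\log p}{n}},\quad h=\frac{s}{\lambda_{\min}},\quad \theta_j=\Sigma^{-1}e_j,\quad \|v\|_\Sigma^2=v^T\Sigma v,\quad \|v\|_n^2=v^T\hat\Sigma v.$$
Since $\lambda_{\min}\le d\le1$, we have
$$90\le90dh\le k,\qquad k+1\le92h. \tag{6}$$

Let $V$ be the set of sums of $k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetition allowed. Counting multisets gives $|V|\le N$. Also,
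$$8p^3\le N\le p^k/16. \tag{7}$$
For the lower bound, write $N=\prod_{i=1}^k(2p+i-1)/i$. The first three factors have product at least $p^3$, and the rest have product at least $\prod_{i=4}^k(i+1)/i=(k+1)/4\ge8$. For the upper bound, the same formula shows that $N/p^k$ decreases in $p$. At $p=2$ it equals $\binom{k+3}{3}2^{-k}$, which is below $1/16$ for $k\ge90$.

**Lemma 3.** *With probability at least $1-3/(4p)$, all of the following hold:*

*(a) $\frac78\|u\|_\Sigma^2\le\|u\|_n^2\le\frac98\|u\|_\Sigma^2$ for every $u\in V\cup\{\theta_1,\dots,\theta_p\}$;*

*(b) $\|\hat\Sigma\theta_j-e_j\|_\infty\le\mu$ for every $j$;*

*(c) $|\epsilon^TXu|/n\le r\sqrt{2(k+1)}\,\|u\|_n$ for every $u\in V$.*

*Proof.* Let $x$ be a row of $X$, and let $\|u\|_\Sigma=\|v\|_\Sigma=1$. For integers $q\ge2$, Cauchy–Schwarz and (A1) give
$$\mathbb E|(x^Tu)(x^Tv)|^q\le(2q\sigma_X^2)^q\le\frac{q!}{2}\,16\sigma_X^4\,(2e\sigma_X^2)^{q-2}.$$
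The last step holds because $(2q)^q/q!$ equals $8$ at $q=2$ and has successive ratios $2(1+1/q)^q\le2e$. Apply Bernstein's inequality (Appendix C) and note that $\sqrt{32}+2e/25<6$. By homogeneity, for any fixed $u,v$ and $0<a\le n/625$,
$$\mathbb P\Big(|u^T(\hat\Sigma-\Sigma)v|>6\sigma_X^2\sqrt{a/n}\,\|u\|_\Sigma\|v\|_\Sigma\Big)\le2e^{-a}. \tag{8}$$
By (7), (A3) and $\sigma_X^4\ge1/4$, we have $5\log p\le2\log N\le n/625$, so both choices of $a$ below are allowed.

For (a), take $v=u$ and $a=2\log N$. By (A3), the relative deviation in (8) is at most $6/50<1/8$. The total failure probability is at most $2(N+p)/N^2\le4/N\le1/(8p)$.

For (b), take $u=e_l$, $v=\theta_j$ and $a=5\log p$. Here $(\hat\Sigma-\Sigma)\theta_j=\hat\Sigma\theta_j-e_j$, $\|e_l\|_\Sigma^2\le d$ and $\|\theta_j\|_\Sigma^2\le K$. Since $6\sqrt5<5e$, the deviation in (8) is at most $\mu$. The total failure probability is at most $2p^2p^{-5}\le1/(2p)$.

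For (c), condition on $X$. Then $\epsilon^TXu/n\sim N(0,\sigma^2\|u\|_n^2/n)$. By the Gaussian tail bound and (7), the total failure probability is at most $2Np^{-(k+1)}\le1/(8p)$. ∎

**Lemma 4.** *If (a) and (c) hold, every solution of (1) satisfies $\|\hat\beta-\beta^*\|_1\le80\,rh$.*

*Proof.* Let $\Delta=\hat\beta-\beta^*$, and assume $\Delta\ne0$. Since $\lambda=4r$, optimality gives $X^T(\epsilon-X\Delta)/n=2rz$ for a subgradient $z$ of $\|\cdot\|_1$ at $\hat\beta$. We have $\|z\|_\infty\le1$, and $z_j\Delta_j=|\Delta_j|$ for $j\notin S$. Thus $z^T\Delta\ge\|\Delta\|_1-2\|\Delta_S\|_1$, and taking the inner product of the optimality condition with $\Delta$ yields
$$\|\Delta\|_n^2+2r\|\Delta\|_1\le f(\Delta),\qquad\text{where}\quad f(v)=\frac{|\epsilon^TXv|}{n}+4r\|v_S\|_1. \tag{9}$$

For $u\in V$, (a) gives $\|u_S\|_1\le\sqrt s\,\|u\|_2\le\sqrt h\,\|u\|_\Sigma\le\sqrt{8h/7}\,\|u\|_n$. Together with (c) and (6), this gives
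$$f(u)^2\le\big(\sqrt{184}+4\sqrt{8/7}\big)^2r^2h\,\|u\|_n^2\le319\,r^2h\,\|u\|_n^2. \tag{10}$$

Now hold the data fixed. Draw $Z_1,\dots,Z_k$ independently, each equal to $\|\Delta\|_1\operatorname{sign}(\Delta_j)e_j$ with probability $|\Delta_j|/\|\Delta\|_1$. Their average $U$ has mean $\Delta$. It is always a multiple of a point of $V$, so it satisfies (10). Since $ke_j\in V$, (a) gives $\|e_j\|_n^2\le9d/8$. By independence and (6),
$$\mathbb E\|U\|_n^2=\|\Delta\|_n^2+\frac{\mathbb E\|Z_1\|_n^2-\|\Delta\|_n^2}{k}\le\|\Delta\|_n^2+\frac{\|\Delta\|_1^2}{80h}.$$

Since $f$ is a seminorm, $f^2$ is convex. By (9), Jensen's inequality and (10),
$$\big(\|\Delta\|_n^2+2r\|\Delta\|_1\big)^2\le f(\Delta)^2\le\mathbb Ef(U)^2<320\,r^2h\,\|\Delta\|_n^2+4r^2\|\Delta\|_1^2.$$
The last inequality is strict because $319<320$ and $\Delta\neq0$. Expand the square and cancel $4r^2\|\Delta\|_1^2$:
$$\|\Delta\|_n^2\,\big(\|\Delta\|_n^2+4r\|\Delta\|_1\big)<320\,r^2h\,\|\Delta\|_n^2.$$
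Strictness forces $\|\Delta\|_n>0$. Dividing by $\|\Delta\|_n^2$ gives $\|\Delta\|_1<80rh$. ∎

**Proof of Theorem 1.** Substituting the model into the definition of $\hat\beta_t^u$ gives
$$\hat\beta^u_{tj}-\beta^*_{tj}=g_{tj}+(e_j-\hat\Sigma_t\hat m_{tj})^T(\hat\beta_t-\beta_t^*),\qquad g_{tj}=\frac{\hat m_{tj}^TX_t^T\epsilon_t}{n}. \tag{11}$$

Conditions (a) and (b) involve only the designs. Condition on any designs that satisfy them for every task. By (b), $\Sigma_t^{-1}e_j$ is feasible in (2), so by (a) the minimum in (2) is at most $9K/8$. For each $j$, the variables $g_{1j},\dots,g_{mj}$ are therefore independent centered Gaussians with variances at most $\tau^2=9K\sigma^2/(8n)$. Markov's inequality, applied to $\exp\big(\sum_tg_{tj}^2/(4\tau^2)\big)$, gives
$$\mathbb P\Big(\sum_{t=1}^mg_{tj}^2\ge8\tau^2(m+\log p)\ \Big|\ X_1,\dots,X_m\Big)\le2^{m/2}e^{-2m}p^{-2}\le\frac1{4p^2}.$$

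Take a union bound over $j$ here, and over $t$ in Lemma 3. Outside an event of probability at most $3m/(4p)+1/(4p)\le m/p$, conditions (a)–(c) hold for every task and
$$\Big(\sum_{t=1}^m g_{tj}^2\Big)^{1/2}<3\sigma\sqrt{\frac{K(m+\log p)}{n}}\qquad\text{for every }j.$$
By the constraint in (2) and Lemma 4, the remainder in (11) is then at most $80\mu rh$ in absolute value. The triangle inequality in $\mathbb R^m$ proves (3).

The value (4) of $\mu$ is admissible because $2\sigma_X^2\ge1$ and $dK\le\lambda_{\max}/\lambda_{\min}$. Cauchy–Schwarz and (A2) give $1\le(\Sigma_t)_{jj}(\Sigma_t^{-1})_{jj}\le K$, so $\sqrt K\le K$. Since $80\cdot10e\le C/2$, the right side of (3) is at most $\Lambda^*$.

Hence $\|\hat B_j\|_2<\Lambda^*$ for $j\notin S$, while (5) gives $\|\hat B_j\|_2>2\Lambda^*-\Lambda^*=\Lambda^*$ for $j\in S$. Thus $\hat S(\Lambda^*)=S$. ∎

## B Proof of Corollary 2

On the event just constructed, $\tilde B_j-B_j$ vanishes for $j\notin S$ and has norm below $\Lambda^*$ for $j\in S$. Summing over $j$ gives the first bound. For the second,
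$$\sum_{t=1}^m(\tilde\beta_t-\beta_t^*)^T\Sigma_t(\tilde\beta_t-\beta_t^*)\le\lambda_{\max}\sum_{j\in S}\|\tilde B_j-B_j\|_2^2\le\lambda_{\max}\,s\,(\Lambda^*)^2.\qquad∎$$

## C Collection of known results

**Bernstein's inequality** [Boucheron et al., 2013, Theorem 2.10, applied to both signs]. Let $W_1,\dots,W_n$ be independent real random variables. Suppose that $\nu,b>0$ satisfy $\mathbb E|W_i|^q\le\frac{q!}{2}\nu b^{q-2}$ for all $i$ and all integers $q\ge2$. Then for every $a>0$,
$$\mathbb P\bigg(\Big|\frac1n\sum_{i=1}^n(W_i-\mathbb EW_i)\Big|>\sqrt{\frac{2\nu a}{n}}+\frac{ba}{n}\bigg)\le2e^{-a}.$$

**Gaussian bounds.** If $g\sim N(0,1)$, then $\mathbb P(|g|>y)\le2e^{-y^2/2}$ for all $y\ge0$, and $\mathbb E\,e^{g^2/4}=\sqrt2$.
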